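\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\om}{\omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\nn}[1]{[\![#1]\!]}

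\title{The Dirichlet boundary regulator for waves with Kelvin--Voigt damping which is smooth near the actuators:\\ a criterion for a bounded Riccati feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite horizon regulator problem for $v''=\Delta v+\dv(b\nabla v')$ in a smooth bounded domain. Square integrable Dirichlet controls act on a Lipschitz part $\Gamma_c$ of the boundary, and the cost penalizes the $L^2$ norms of $v$ and of the control. The coefficient $b\ge0$ is bounded and measurable. Near $\overline{\Gamma}_c$ it is assumed to be the restriction of a smooth nonnegative function on $\R^n$.

For $b\equiv1$ the optimal control is known to be continuous and to be a bounded feedback determined by a Riccati equation. We prove that these conclusions hold, on the state space $H^1_0\times L^2$, if and only if $\Delta b>0$ at every zero of $b$ in $\overline{\Gamma}_c$. The Riccati equation then has exactly one solution with bounded gain. If the condition fails at a single point, some optimal control is unbounded in time.
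\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 49N10. Secondary 49N35, 35L05, 93C20.

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $\Gamma_c$ be a nonempty relatively open part of $\Gamma$ whose relative boundary is Lipschitz or empty. We put $H=L^2(\Omega)$ and $U=L^2(\Gamma_c)$, and we extend the elements of $U$ by zero to $\Gamma$. For $0\le\tau<T<\infty$ we consider the system
\begin{equation}\label{eq:wave}
v''=\Delta v+\dv(b\nabla v')\quad\text{in }\Omega\times(\tau,T),\qquad v=u\quad\text{on }\Gamma\times(\tau,T),
\end{equation}
and the minimization over $u\in L^2(\tau,T;U)$ of
\begin{equation}\label{eq:cost}
J_\tau(u)=\int_\tau^T\left[\|v(t)\|_H^2+\|u(t)\|_U^2\right]dt .
\end{equation}

Pandolfi \cite{P} treats the case $b\equiv1$, $\Gamma_c=\Gamma$. He proves that the optimal control is continuous, that it is a bounded feedback of a state taken in a time dependent space, and that the feedback comes from a solution of a Riccati equation. His proof rests on a holomorphic semigroup, which is available because the damping acts everywhere with full strength. We determine exactly how much damping these conclusions require, within the following class of coefficients. Other earlier work is discussed in Sect.~\ref{sec:comp}.

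\begin{Assumption}\label{ass}
$b\in L^\infty(\Omega)$ and $b\ge0$. There is a neighborhood $O$ of $\overline\Gamma_c$ in $\R^n$ such that $b$ coincides on $O\cap\Omega$ with a nonnegative function of class $C_c^\infty(\R^n)$.
\end{Assumption}

The \emph{state} is the pair $z=(q,v)\in X=H^1_0(\Omega)\times H$, where $\Delta q=v'-\dv(b\nabla v)$. So the initial data are the values of $v$ in $L^2(\Omega)$ and of $v'-\dv(b\nabla v)$ in $H^{-1}(\Omega)$. In Sect.~\ref{sec:sol} we write \eqref{eq:wave} as $z'=\cA z+\cB u$, $v=\cC z$. The Riccati equation is
\begin{equation}\label{eq:ric}
\frac{d}{dt}\la Pz,w\ra+\la P\cA z,w\ra+\la Pz,\cA w\ra-\la\cB^*Pz,\cB^*Pw\ra+\la\cC z,\cC w\ra=0,\qquad P(T)=0,
\end{equation}
for $z,w\in\Dom\cA$. A solution has \emph{bounded gain} when $\cB^*P(t)$ is a strongly continuous family in $\mathcal L(X,U)$, in the precise sense of Definition~\ref{def:ric}.

\begin{Theorem}\label{thm:main}
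Under Assumption~\ref{ass}, problem \eqref{eq:wave}--\eqref{eq:cost} has a unique optimal control $u^+$, with state $z^+$, for every $\tau$ and every initial state $z\in X$. The following properties are equivalent.
\begin{enumerate}
\item[(i)] $\Delta b(x)>0$ at every $x\in\overline\Gamma_c$ such that $b(x)=0$.
\item[(ii)] For $\tau=0$ and every $z\in X$ we have $u^+\in L^\infty(0,T;U)$.
\item[(iii)] There is a uniformly bounded, strongly measurable family $K(t)\in\mathcal L(X,U)$ such that $u^+(t)=K(t)z^+(t)$ a.e., for $\tau=0$ and every $z\in X$.
\item[(iv)] Equation \eqref{eq:ric} has a solution $P$ with bounded gain on $[0,T]$.
\end{enumerate}
When they hold, the solution in (iv) is unique. Moreover, for every $\tau$ and $z$ the functions $u^+$ and $z^+$ are continuous, and
\begin{equation}\label{eq:feed}
u^+(t)=-\cB^*P(t)z^+(t),\qquad \min J_\tau=\la P(\tau)z,z\ra .
\end{equation}
\end{Theorem}

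Condition (i) holds if $b>0$ on $\overline\Gamma_c$, even when $b$ vanishes outside a thin neighborhood of this set. It also holds for $b=\operatorname{dist}(x,\Gamma)^2$ and for $b=x_1^2$. It fails for $b=|x-x_0|^4$ with $x_0\in\overline\Gamma_c$, although this coefficient vanishes at one point only. For $b\equiv1$, Corollary~\ref{cor:const} extends the result to all the initial data admitted in \cite{P}.

\subsection{Outline of the argument}

\subsubsection*{Step 1: the state equation}
Sect.~\ref{sec:sol} uses only Assumption~\ref{ass}. It shows that square integrable controls produce square integrable states, and that bounded controls produce continuous states.

\subsubsection*{Step 2: the transfer function}
Sect.~\ref{sec:freq} contains the main estimate. Under condition (i), a wave of frequency $\om$ survives near $\Gamma_c$ for a time of order at most $\om^{-1/2}$. This is a borderline rate: it gives a bounded contribution to the gain from each dyadic band of frequencies, and these contributions must still be summed. We show that the waves which survive that long meet the boundary at distance about $\om^{-3/4}$ from a fixed hypersurface. Different bands are therefore almost orthogonal. The underlying estimate in a half space is proved in the Appendix.

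\subsubsection*{Step 3: the feedback and the Riccati equation}
Sect.~\ref{sec:ric} proves (i)$\Rightarrow$(iv)$\Rightarrow$(iii)$\Rightarrow$(ii), together with uniqueness and \eqref{eq:feed}.

\subsubsection*{Step 4: necessity}
Sect.~\ref{sec:nec} proves (ii)$\Rightarrow$(i). We test the optimality condition on a wave packet reflected near a point where (i) fails.

\section{The solutions of (\ref{eq:wave}) and the state equation}\label{sec:sol}

The constants in $\lesssim$ do not depend on the functions being estimated, nor on the parameters $\om,\eta,\delta,h,\tau$. For a set $Y$, the symbol $\|\cdot\|_Y$ denotes the norm of $L^2(Y)$. The spaces are real, and they are complexified when resolvents or Fourier transforms appear. The norm of $X$ is given by $\|z\|^2=\|\nabla q\|^2+\|v\|^2$.

The smooth extension of $b$ satisfies $0\le b(x)+\nabla b(x)\cdot\xi+C|\xi|^2$ for all $\xi$. This gives Glaeser's inequality:
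\begin{equation}\label{eq:gl}
|\nabla b|\lesssim\sqrt b\quad\text{in }O,\qquad\text{and $\sqrt b$ is Lipschitz in }O .
\end{equation}

\subsection{Weak solutions}

Let $A$ be the Dirichlet Laplacian in $H$, and let $Du$ be the harmonic extension of $u$. If $v$ is a regular solution of \eqref{eq:wave}, then $\Delta q'=\Delta v$. Hence
\begin{equation}\label{eq:first}
q'=v-Du,\qquad v'=\dv\sigma,\qquad v|_\Gamma=u,\qquad\text{where }\sigma=\nabla q+b\nabla v .
\end{equation}
We define
\[
\cA z=(v,\dv\sigma),\qquad\Dom\cA=\{z\in X:\ v\in H^1_0(\Omega),\ \dv\sigma\in H\},\qquad\cC z=v .
\]
We have $\re\la\cA z,z\ra=-\|\sqrt b\,\nabla v\|^2$, and $1-\cA$ is onto by the Lax--Milgram lemma. So $\cA$ generates a contraction semigroup $S(t)$. We put $R(\lambda)=(\lambda-\cA)^{-1}$. The adjoint is $\cA^*=\cJ\cA\cJ$, where $\cJ(q,v)=(-q,v)$.

If $\zeta\in C_c^\infty(O)$ and $z\in\Dom\cA$, then $\zeta z\in\Dom\cA$ and
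\begin{equation}\label{eq:cut}
\cA(\zeta z)=\zeta\cA z+(0,k_\zeta z),\qquad k_\zeta z=2\nabla\zeta\cdot\sigma+q\Delta\zeta+v\dv(b\nabla\zeta).
\end{equation}
In $O\cap\Omega$ we have $\Delta(q+bv)=\dv\sigma+\dv(v\nabla b)\in L^2$. So $q+bv$ is of class $H^2$ near $\overline\Gamma_c$, and the traction
\[
\cN z=\partial_\nu(q+bv)|_{\Gamma_c}\qquad(\nu\text{ is the outer normal})
\]
defines $\cN\in\mathcal L(\Dom\cA,U)$. It satisfies $\cN(\zeta z)=\zeta\cN z$.

Let $z$ be a regular solution of \eqref{eq:first} and let $w=(\pi,\phi)\in\Dom\cA^*$. Green's formula gives
\[
\frac d{dt}\la z,w\ra=\la\nabla v,\nabla\pi-b\nabla\phi\ra-\la\nabla q,\nabla\phi\ra=\la z,\cA^*w\ra-\la u,\cN\cJ w\ra .
\]
Accordingly we define $\cB\in\mathcal L(U,(\Dom\cA^*)')$ by $\cB^*=-\cN\cJ$. The \emph{solution} with initial state $z\in X$ and control $u\in L^2(\tau,T;U)$ is
\begin{equation}\label{eq:mild}
z(t)=S(t-\tau)z+(L_\tau u)(t),\qquad(L_\tau u)(t)=\int_\tau^tS(t-s)\cB u(s)\,ds .
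\end{equation}
The integral is taken in $(\Dom\cA^*)'$.

\subsection{The regularity of the state}

For $\om\ge0$ and $z\in\Dom\cA$ we use the notation
\[
E=\|z\|,\qquad E_b=\|\sqrt b\,\nabla v\|,\qquad\Phi=\|(1+i\om-\cA)z\| .
\]
Dissipativity and \eqref{eq:cut} give, for a fixed $\zeta$,
\begin{equation}\label{eq:diss}
E^2+E_b^2\le E\Phi,\qquad\|k_\zeta z\|\lesssim E+E_b\lesssim\Phi .
\end{equation}
The vector $(f_1,f_2)=(i\om-\cA)z$ has norm at most $2\Phi$, and
\begin{equation}\label{eq:res}
i\om q=v+f_1,\qquad i\om\la v,\phi\ra+\la\sigma,\nabla\phi\ra=\la f_2,\phi\ra\quad\forall\phi\in H^1_0(\Omega).
\end{equation}

\begin{Lemma}\label{lem:basic}
Let $z\in\Dom\cA$ vanish outside a compact subset of $O$. Then
\begin{align}
\|\cN z\|&\lesssim E^{1/4}\Phi^{3/4}&&(\om\ge0),\label{eq:tr}\\
\int_\Omega\min\{1,\om b\}|v|^2&\lesssim\om^{-1}E\Phi+\om^{-2}\Phi^2&&(\om\ge1),\label{eq:wt}\\
\|\nabla q\|^2&\lesssim\|v\|^2+\om^{-1}\Phi^2&&(\om\ge1).\label{eq:eq}
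\end{align}
\end{Lemma}

\begin{proof}
We take $\phi=mv$ in \eqref{eq:res}, with $m$ real and smooth in $O$. The imaginary part gives
\[
\om^2\!\int m|v|^2=\om\im\left[\la f_2,mv\ra-\la b\nabla v,v\nabla m\ra\right]+\re\la\nabla v+\nabla f_1,m\nabla v+v\nabla m\ra .
\]
For $m=b$, inequalities \eqref{eq:gl} and \eqref{eq:diss} bound the right side by $C(\om\|\sqrt b\,v\|\Phi+\Phi^2)$. Hence
\begin{equation}\label{eq:bv}
\om\|\sqrt b\,v\|\lesssim\Phi .
\end{equation}
For $m=b/(1+\om b)$ we have $m\le\min\{b,1/\om\}$, $|\nabla m|\lesssim\sqrt b$ and $\om\sqrt b\,|\nabla m|\lesssim1$. The right side is then
\[
\lesssim E\Phi+EE_b+E_b^2+\om^{-1/2}\Phi E_b\lesssim E\Phi+\om^{-1}\Phi^2 .
\]
This proves \eqref{eq:wt}.

The choice $\phi=f_1$ gives $|\la v,f_1\ra|\lesssim\Phi^2/\om$. The choice $\phi=q$ gives
\[
\|\nabla q\|^2=\|v\|^2+\la v,f_1\ra-\la b\nabla v,\nabla q\ra+\la f_2,q\ra .
\]
Since $q=(v+f_1)/(i\om)$, the last two terms are $O(\Phi^2/\om)$. This proves \eqref{eq:eq}.

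Finally, let $\psi=q+bv\in H^2\cap H^1_0(\Omega)$, and let $Y$ be a smooth real vector field equal to $\partial_\nu$ on $\Gamma$. The Rellich identity reads
\[
\|\partial_\nu\psi\|_\Gamma^2=2\re\la\Delta\psi,Y\psi\ra+O(\|\nabla\psi\|^2).
\]
Here $\|\nabla\psi\|\lesssim(E\Phi)^{1/2}$ and $\|\Delta\psi-i\om v\|=\|\dv(v\nabla b)-f_2\|\lesssim\Phi$. Moreover
\[
\re\la i\om v,Y\psi\ra=-\re\la v,Yv+Yf_1\ra+\re\la i\om v,Y(bv)\ra .
\]
The first term is $O(E\Phi)$, after an integration by parts in $\re\la v,Yv\ra$. The second is at most $C\om\|\sqrt b\,v\|(E+E_b)$, which is $O(E^{1/2}\Phi^{3/2})$ by \eqref{eq:bv}. This proves \eqref{eq:tr}.
\end{proof}

By \eqref{eq:cut} and \eqref{eq:diss}, with $\zeta=1$ near $\overline\Gamma_c$, inequality \eqref{eq:tr} holds for every $z\in\Dom\cA$. If $z=R(\eta+i\om)w$ with $\eta\ge1$, then $E\le\|w\|/\eta$ and $\Phi\le2\|w\|$. Negative values of $\om$ are treated, here and below, by complex conjugation. Since $(R(\lambda)\cB)^*=-\cN R(\bar\lambda)\cJ$, we obtain
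\begin{equation}\label{eq:RB}
\|R(\eta+i\om)\cB\|_{\mathcal L(U,X)}\lesssim\eta^{-1/4}\qquad(\eta\ge1,\ \om\in\R).
\end{equation}

\begin{Theorem}\label{thm:L}
Let Assumption~\ref{ass} hold and let $0<h\le T+1$. Then $L_\tau$ has norm $O(h^{1/4})$ from $L^2(\tau,\tau+h;U)$ to $L^2(\tau,\tau+h;X)$, and also from $L^\infty(\tau,\tau+h;U)$ to $C([\tau,\tau+h];X)$.
\end{Theorem}

\begin{proof}
We may take $\tau=0$ and write $L=L_0$. The Laplace transform of $Lu$ is $R(\lambda)\cB\hat u(\lambda)$. So the first statement follows from Plancherel's theorem and \eqref{eq:RB} with $\eta=\max\{1,1/h\}$.

Let $u$ be bounded and supported in $[0,h]$. Then $Lu(2h)=S(2h-t)Lu(t)$ for $h<t<2h$, so that
\[
\|Lu(2h)\|\le h^{-1/2}\|Lu\|_{L^2(h,2h;X)}\lesssim h^{1/4}\|u\|_\infty .
\]
For a general bounded $u$ we split $(0,t)$ into the intervals $(t-2h_j,t-h_j)$, where $h_j=2^{-j}t$ and $j\ge1$. Summation gives $\|Lu(t)\|\lesssim t^{1/4}\|u\|_\infty$. Consequently $Lu(t)=S(t-s)Lu(s)+O((t-s)^{1/4})$ for $t\ge s$. Taking $s$ slightly smaller than a given time, we obtain continuity at that time.
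\end{proof}

\section{The transfer function at high frequencies}\label{sec:freq}

In this section we assume condition (i). We put
\[
\lambda=1+i\om,\qquad r=\om^{-3/4},\qquad\mu(t)=\min\{|t|,1/|t|\},\qquad G(\lambda)=\cC R(\lambda)\cB .
\]
The Fourier transform in time is denoted by $\cF$.

\subsection{Local estimates}

The next lemma, on the half space $\R^n_+=\{(y,s):s>0\}$, is proved in the Appendix.

\begin{Lemma}\label{lem:half}
Let $\om\ge1$ and let $\ell$ be a real affine function with $|\nabla\ell|=1$. Let $\Theta$ (real) and $Q$ (complex) be Lipschitz functions on $\R^n_+$ such that
\begin{equation}\label{eq:hyp}
r^{-1}\le\Theta\lesssim\om,\qquad|\nabla\Theta|\lesssim r^{-2},\qquad|Q|\lesssim\Theta^2\lesssim\im Q,\qquad|\nabla Q|\lesssim r^{-2}\Theta .
\end{equation}
Let $\psi\in H^2\cap H^1_0(\R^n_+)$, suppose that $|\ell|\lesssim r^2\Theta$ on $\supp\psi$, and put $F=(-\Delta-\om^2+Q)\psi$. Then
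\begin{align}
\|\psi\|_{\{|\ell|\le\delta r\}}&\lesssim\delta^{1/4}r^2\|F\|&&(\delta>0),\label{eq:M1}\\
\|\partial_s\psi\|_{\{s=0,\ \mu(\ell/r)\le\delta\}}&\lesssim\delta^{1/52}\om^{-1/4}\|F\|&&(\delta\ge\om^{-1/20}).\label{eq:M2}
\end{align}
The constants depend only on those in the hypotheses.
\end{Lemma}

Fix $x_0\in\overline\Gamma_c$. There is a smooth function $\varphi$ such that
\begin{equation}\label{eq:phi}
\nabla\varphi\ne0,\qquad|\varphi|\lesssim\sqrt b\qquad\text{near }x_0 .
\end{equation}
If $b(x_0)>0$ we take a coordinate function. Otherwise (i) gives an index $j$ with $\partial_j^2b(x_0)>0$, and we take $\varphi=\partial_jb$ and use \eqref{eq:gl}. This is the only use of (i).

We choose a chart around $x_0$, inside $O$, which flattens $\Gamma$ and on which \eqref{eq:phi} holds. Let $O_0$ be a ball centered at $x_0$ whose closure lies in this chart.

\begin{Lemma}\label{lem:loc}
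There is $\om_0\ge1$ with the following property. If $\om\ge\om_0$ and $z\in\Dom\cA$ is supported in $O_0$, then
\begin{equation}\label{eq:L1}
E\lesssim\om^{-1/2}\Phi,\qquad E_b\lesssim\om^{-1/4}\Phi,\qquad\|v\|_{\{\om b>1\}}\lesssim\om^{-3/4}\Phi .
\end{equation}
If in addition $(\lambda-\cA)z=(0,f)$ and $\om^{-1/20}\le\delta\le1$, then
\begin{equation}\label{eq:L2}
\|\cN z\|_{\{\mu(\varphi/r)\le\delta\}}\lesssim\om^{-1/4}\left(\delta^{1/52}\|f\|+\|f\|_{\{\om b>1\}}\right).
\end{equation}
\end{Lemma}

Since $\mu\le1$, the case $\delta=1$ of \eqref{eq:L2} bounds the full norm of $\cN z$.

\begin{proof}
\emph{Reduction to a scalar equation.} Put $\beta=\om b$ and $a=1+i\beta$. With $f_1,f_2$ as in \eqref{eq:res}, let $g=\om^2(\om^2-A)^{-1}f_1$. The spectral theorem and the trace inequality $\|\partial_\nu g\|_\Gamma^2\lesssim\|\nabla g\|\,\|\Delta g\|$ give
\begin{equation}\label{eq:g}
\om\|f_1-g\|+\|\nabla g\|+\om^{-1}\|\Delta g\|+\om^{-1/2}\|\partial_\nu g\|_\Gamma\lesssim\Phi .
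\end{equation}
The function $\psi=q+bv-g/(i\om)$ belongs to $H^2\cap H^1_0(\Omega)$. It satisfies $i\om\psi=av+f_1-g$ and
\[
-\Delta\psi-\frac{\om^2}a\psi=F,\qquad F=f_2-\dv(v\nabla b)+\frac{\Delta g}{i\om}+\frac{i\om(f_1-g)}a,\qquad\|F\|\lesssim\Phi .
\]

\emph{Localization.} Let $\Sigma=\{x\in\overline{O_0\cap\Omega}:\beta\le3\}$. In the chart, we cover $\Sigma$ by balls of radius $\om^{-1/2}$, centered in $\Sigma$, whose doubles $B_j$ have bounded overlap. The Lipschitz constant of $\sqrt\beta$ is $O(\om^{1/2})$, so $\beta\lesssim1$ on $V=\Omega\cap\bigcup B_j$. Hence $\om\|\psi\|_V+\|\nabla\psi\|_V\lesssim E+\om^{-1/2}\Phi$. With norms taken on $B_j\cap\Omega$, the numbers $n_j=\|F\|+\om^{1/2}\|\nabla\psi\|+\om^{3/2}\|\psi\|$ therefore satisfy
\begin{equation}\label{eq:nj}
\sum_jn_j^2\lesssim(\Phi+\om^{1/2}E)^2 .
\end{equation}
Let $\chi_j\in C_c^\infty(B_j)$ be a rescaled cutoff equal to $1$ on the smaller ball, and let $\psi_j=\chi_j\psi$. Then
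\[
\|(\Delta+\om^2/a)\psi_j\|\lesssim n_j,\qquad\|\psi_j\|_{H^2}\lesssim\|\Delta\psi_j\|\lesssim\om^{1/2}n_j .
\]
We write $\Delta$ in the chart, drop its first order part and freeze its coefficients at the center of $B_j$. The error is at most $C(\om^{-1/2}\|\psi_j\|_{H^2}+\|\nabla\psi_j\|)\lesssim n_j$. A linear change of variables, uniformly bounded together with its inverse, turns the frozen operator into the Laplacian and the half space into $\R^n_+$.

We extend $\beta$ from the closure of the convex set $B_j\cap\R^n_+$ by nearest point projection, and we put
\[
\Theta=r^{-1}+\om\sqrt\beta,\qquad Q=\om^2\frac{i\beta}{1+i\beta}+ir^{-2}.
\]
These functions satisfy \eqref{eq:hyp}, and $\|(-\Delta-\om^2+Q)\psi_j\|\lesssim n_j$.

On $B_j$, Taylor's formula gives $\varphi=c_j\ell_j+O(\om^{-1})$, with $\ell_j$ affine, $|\nabla\ell_j|=1$ and $c_j\asymp1$. By \eqref{eq:phi} we have $|\ell_j|\lesssim r+\sqrt b=r^2\Theta$ on $\supp\psi_j$. So Lemma~\ref{lem:half} applies to $\psi_j$. For $\om^{-1/20}\le\delta\le1$ and large $\om$ we also have, on $B_j$,
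\begin{equation}\label{eq:incl}
\sqrt b\le\delta r\ \Rightarrow\ |\ell_j|\le C\delta r,\qquad\mu(\varphi/r)\le\delta\ \Rightarrow\ \mu(\ell_j/r)\le C\delta .
\end{equation}

\emph{Proof of \eqref{eq:L1}.} The points of $\supp v$ where $\sqrt b\le\delta r$ belong to $\Sigma$, and $|v|\le\om|\psi|+|f_1-g|$. So \eqref{eq:M1} and \eqref{eq:g}--\eqref{eq:incl} give
\[
\|v\|_{\{\sqrt b\le\delta r\}}\lesssim\delta^{1/4}E+\om^{-1/2}\Phi .
\]
At the other points $\min\{1,\om b\}\ge\delta^2\om^{-1/2}$, and we use \eqref{eq:wt}. Together with \eqref{eq:eq} this yields
\[
E^2\lesssim\delta^{1/2}E^2+\delta^{-2}\left(\om^{-1/2}E\Phi+\om^{-1}\Phi^2\right).
\]
We fix $\delta$ small and then $\om_0$ large. This gives the first inequality in \eqref{eq:L1}. The other two follow from \eqref{eq:diss} and \eqref{eq:wt}.

\emph{Proof of \eqref{eq:L2}.} Now $\sum n_j^2\lesssim\Phi^2=\|f\|^2$. So the required bound on $\Gamma_c\cap\Sigma$ follows from \eqref{eq:M2}, \eqref{eq:incl} and \eqref{eq:g}.

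It remains to consider the set where $\beta>3$. Let $\chi=\chi_0(\beta)$, where $\chi_0$ is smooth, $\chi_0=0$ on $[0,2]$ and $\chi_0=1$ on $[3,\infty)$. A tilde marks the quantities associated with $\tilde z=\chi z$. The derivatives of $\chi$ are supported where $b\asymp1/\om$, and $|\nabla\chi|^2+|\Delta\chi|\lesssim\om$. Since $q=v/\lambda$, formula \eqref{eq:cut} gives $\|k_\chi z\|\lesssim E+E_b$ uniformly in $\om$. By \eqref{eq:L1},
\[
\tilde\Phi\lesssim\|f\|_{\{\om b>1\}}+\om^{-1/4}\|f\| .
\]
On $\supp\tilde z$ we have $\om b\ge2$. Hence $\|\nabla\tilde q\|^2\le\om^{-1}\tilde E_b^2\le\om^{-1}\tilde E\tilde\Phi$, and \eqref{eq:wt} gives $\tilde E\lesssim\om^{-1}\tilde\Phi$. Then \eqref{eq:tr} gives $\|\chi\cN z\|\lesssim\om^{-1/4}\tilde\Phi$. This completes the proof, because $\om^{-1/4}\le\delta^{1/52}$.
\end{proof}

\subsection{The sum over the frequencies}

\begin{Theorem}\label{thm:G}
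Let Assumption~\ref{ass} and condition (i) hold. Then
\begin{equation}\label{eq:G}
\|G(1+i\om)\|\lesssim(1+|\om|)^{-1/4}.
\end{equation}
For every $z\in X$, the function $\Psi z=\cF^{-1}\left[G(1+i\om)^*\cC R(1+i\om)z\right]$ is continuous from $\R$ to $U$, and $\sup_t\|\Psi z(t)\|\lesssim\|z\|$.
\end{Theorem}

\begin{proof}
Bounded frequencies are covered by \eqref{eq:RB}, so we consider $\om\ge\om_0$. We have $G(\lambda)^*f=-\overline{\cN R(\lambda)(0,\bar f)}$. Choose $\zeta_0,\zeta_1,\zeta_2\in C_c^\infty(O_0)$ such that $\zeta_0=1$ near $x_0$ and $\zeta_{k+1}=1$ near $\supp\zeta_k$. Finitely many sets of the form $\Gamma_0=\Gamma_c\cap\{\zeta_0=1\}$ cover $\Gamma_c$. So it is enough to study the restriction of $G(\lambda)^*f$ to $\Gamma_0$.

For $w\in X$ put $\Phi_k=\|(\lambda-\cA)\zeta_kR(\lambda)w\|$. From \eqref{eq:cut}, \eqref{eq:diss} and \eqref{eq:L1} we get
\begin{equation}\label{eq:nest}
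\Phi_k\lesssim\|w\|\quad(k\le2),\qquad\|k_{\zeta_k}R(\lambda)w\|\lesssim\om^{-1/4}\Phi_{k+1}\quad(k\le1).
\end{equation}
We apply \eqref{eq:L2} to $\zeta_0R(\lambda)(0,\bar f)$ in three ways.
\begin{enumerate}
\item For every $f\in H$, the case $\delta=1$ gives $\|G^*f\|_{\Gamma_0}\lesssim\om^{-1/4}\|f\|$. This proves \eqref{eq:G}.
\item If $\zeta_1f=0$, then \eqref{eq:nest} gives $\Phi_0\lesssim\om^{-1/2}\|f\|$. So $\|G^*f\|_{\Gamma_0}\lesssim\om^{-3/4}\|f\|$.
\item If $f=0$ where $\om b>1$, then by \eqref{eq:nest} the last term of \eqref{eq:L2} is absorbed by the preceding one. Summing over dyadic values of $\delta$, we find
\[
\|\rho_\om^{-1}G^*f\|_{\Gamma_0}\lesssim\om^{-1/4}\|f\|,\qquad\rho_\om=\max\left\{\mu(\om^{3/4}\varphi),\,\om^{-1/20}\right\}^{1/60}.
\]
\end{enumerate}
The weight $\rho_\om$ carries the almost orthogonality. Indeed, for every $x\in\Gamma_0$,
\begin{equation}\label{eq:rho}
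\int_1^\infty\rho_\om(x)^2\frac{d\om}\om\le\frac43\int_0^\infty\mu(t)^{1/30}\frac{dt}t+\int_1^\infty\om^{-1/600}\frac{d\om}\om<\infty .
\end{equation}
We split a general $f$ into $(1-\zeta_2)f$ and the restrictions of $\zeta_2f$ to $\{\om b>1\}$ and to $\{\om b\le1\}$. For $e\in L^2(\Gamma_0)$ we obtain
\begin{equation}\label{eq:pair}
|\la G^*f,e\ra|\lesssim\left(\om^{-3/4}\|f\|+\om^{-1/4}\|\zeta_2f\|_{\{\om b>1\}}\right)\|e\|+\om^{-1/4}\|\zeta_2f\|\,\|\rho_\om e\| .
\end{equation}

We use this with $f=\cC R(\lambda)z$. Put
\[
\gamma(\om)^2=\sum_{\alpha\in\{0,1/2,3/4\}}\om^\alpha\|R(\om^\alpha+i\om)z\|^2 .
\]
We claim that $\int_1^\infty\gamma^2\,d\om\lesssim\|z\|^2$. By dissipativity, $\eta\|R(\eta+i\om)z\|^2\le\re\la R(\eta+i\om)z,z\ra$. The right side is a nonnegative harmonic function for $\eta>0$, bounded by $\|z\|^2/\eta$. By the Herglotz theorem it equals $\int\eta(\eta^2+(\om-s)^2)^{-1}dm(s)$, for a positive measure $m$ of mass at most $\|z\|^2$. For $\alpha<1$ we have
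\[
\sup_{s\in\R}\int_1^\infty\frac{\om^\alpha\,d\om}{\om^{2\alpha}+(\om-s)^2}<\infty ,
\]
because the integrand is $O(\om^{\alpha-2})$ where $|\om-s|\ge\om/2$, while $\om\asymp s$ elsewhere. The claim follows.

With $z_\eta=R(\eta+i\om)z$, the resolvent identity reads $R(\lambda)z=z_\eta+(\eta-1)R(\lambda)z_\eta$. We apply \eqref{eq:L1} to $\zeta_2R(\lambda)z_\eta$, first with $\eta=\om^{1/2}$ and then with $\eta=\om^{3/4}$. This gives
\[
\|\zeta_2f\|\lesssim\om^{-1/4}\gamma(\om),\qquad\|\zeta_2f\|_{\{\om b>1\}}\lesssim\om^{-3/8}\gamma(\om).
\]
Also $\|f\|\le\gamma(\om)$. So the right side of \eqref{eq:pair} is at most $C\gamma(\om)(\om^{-5/8}\|e\|+\om^{-1/2}\|\rho_\om e\|)$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\[
\int_N^\infty|\la G(\lambda)^*\cC R(\lambda)z,e\ra|\,d\om\lesssim\|e\|\left(\int_N^\infty\gamma^2\,d\om\right)^{1/2}\qquad(N\ge\om_0).
\]
Hence the truncated inverse Fourier integrals converge in the norm of $L^2(\Gamma_0)$, uniformly in $t$. Their limit is continuous and bounded by $C\|z\|$.
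\end{proof}

\section{The feedback and the Riccati equation}\label{sec:ric}

For $u\in L^2(\R;U)$ with compact support, let $(\Lambda u)(t)=\cC\int_{-\infty}^tS(t-s)\cB u(s)\,ds$. For $k\in L^2(\R;H)$ with compact support, define $\Lambda^*k\in L^2_{\rm loc}(\R;U)$ by $\la\Lambda^*k,u\ra=\la k,\Lambda u\ra$. By Plancherel's theorem,
\begin{equation}\label{eq:mult}
\cF(e^{-t}\Lambda u)=G(1+i\om)\cF(e^{-t}u),\qquad\cF(e^t\Lambda^*k)=G(1+i\om)^*\cF(e^tk).
\end{equation}

By Theorem~\ref{thm:L}, the cost is a continuous and coercive quadratic functional. So, under Assumption~\ref{ass} alone, there is a unique optimal control $u^+=u^+_\tau(\cdot;z)$, and it depends linearly on $z$. With $v^+=\cC z^+$, it is characterized by
\begin{equation}\label{eq:opt}
\int_\tau^T\left[\la v^+,\Lambda u\ra+\la u^+,u\ra\right]dt=0\qquad\forall u\in L^2(\tau,T;U).
\end{equation}
Equivalently, $u^+=-g_{\tau,z}$ on $(\tau,T)$, where $g_{\tau,z}=\Lambda^*(1_{[\tau,T]}v^+)$. This function vanishes for $t>T$. Comparison with $u=0$ gives $\|u^+\|_{L^2}+\|v^+\|_{L^2}\lesssim\|z\|$.

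The range of $P(t)$ need not lie in $\Dom\cA^*$, so $\cB^*$ must be extended. For $0<h\le1$ put $\cB_h=h^{-1}\int_0^hS(s)\cB\,ds$. Theorem~\ref{thm:L} shows that $\cB_h\in\mathcal L(U,X)$, and $\cB_h^*w\to\cB^*w$ for $w\in\Dom\cA^*$.

\begin{Definition}\label{def:ric}
A \emph{solution of \eqref{eq:ric} with bounded gain} is a strongly continuous family of selfadjoint operators $P(t)\in\mathcal L(X)$, $0\le t\le T$, with two properties.
\begin{enumerate}
\item The operators $\cB_h^*P(t)$ are bounded uniformly in $h$ and $t$. For each $t$ they have a strong limit $\cB^*P(t)$ as $h\to0^+$, and this limit is strongly continuous in $t$.
\item For $z,w\in\Dom\cA$, the function $\la P(\cdot)z,w\ra$ is of class $C^1$, and \eqref{eq:ric} holds.
\end{enumerate}
\end{Definition}

\subsection{Continuity of the optimal control}

In this subsection and in the next one we assume (i).

\begin{Lemma}\label{lem:cont}
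The function $g_{\tau,z}$ is continuous on $\R$, and $\|g_{\tau,z}(t)\|\lesssim\|z\|$ for $t\ge\tau-1$.
\end{Lemma}

\begin{proof}
After a translation we may assume that $\tau=0$ and that the time interval is $I=[0,T')$, with $T'\le T$. We write $g_{\tau,z}=g_1+g_2$, where $g_1=\Lambda^*(1_I\cC S(\cdot)z)$ and $g_2=\Lambda^*(1_I\Lambda u^+)$.

Let $m$ be the distributional derivative of $e^{2t}1_I(t)$. It is a measure on $[0,T']$ whose total variation is at most $2e^{2T}$. We have
\[
e^t1_I(t)\cC S(t)z=\int1_{\{t\ge s\}}e^{-t}\cC S(t)z\,dm(s).
\]
The Fourier transform of the integrand is $e^{-(1+i\om)s}\cC R(1+i\om)S(s)z$. So \eqref{eq:mult} gives
\[
e^tg_1(t)=\int e^{-s}\,[\Psi S(s)z](t-s)\,dm(s),
\]
and Theorem~\ref{thm:G} proves the statement for $g_1$.

By \eqref{eq:G} and \eqref{eq:mult}, both $\Lambda$ and $\Lambda^*$ map compactly supported $H^\alpha$ functions of time to $H^{\alpha+1/4}_{\rm loc}$. Multiplication by the indicator function of an interval is bounded on $H^\alpha(\R)$ for $0\le\alpha<1/2$, uniformly with respect to the interval \cite[Ch.~1, Sect.~11]{LM}. We obtain in turn
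\[
u^+=-1_I\Lambda^*(1_Iv^+)\in H^{1/5},\qquad1_I\Lambda u^+\in H^{9/20},\qquad g_2\in H^{7/10}_{\rm loc},
\]
with norms $O(\|z\|)$. Since $7/10>1/2$, the statement holds for $g_2$ too.
\end{proof}

Put $Z(t,\tau)z=z^+(t)$ and $K(\tau)z=-g_{\tau,z}(\tau)$, with $K(T)=0$. By Lemma~\ref{lem:cont} and Theorem~\ref{thm:L}, these operators are uniformly bounded, $z^+$ is continuous, and
\begin{equation}\label{eq:Z}
\|Z(\tau+h,\tau)-S(h)\|\lesssim h^{1/4}.
\end{equation}
The restriction of $u^+$ to $[s,T]$ is optimal for the initial state $z^+(s)$. Therefore
\begin{equation}\label{eq:evol}
Z(t,s)Z(s,\tau)=Z(t,\tau),\qquad u^+_\tau(t;z)=K(t)Z(t,\tau)z .
\end{equation}
By \eqref{eq:Z}, we have $Z(s,\tau)z\to z$ uniformly as $s-\tau\to0$. The first identity in \eqref{eq:evol} then shows that $Z$ is jointly strongly continuous. The second shows that, on a short interval starting at $\tau$, the function $K(\cdot)z$ is uniformly close to the continuous function $u^+_\tau(\cdot;z)$. Hence $K$ is strongly continuous.

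\subsection{The Riccati operator}

We prove (i)$\Rightarrow$(iv). Consider the strongly continuous family
\begin{equation}\label{eq:P}
P(\tau)z=\int_\tau^TS(s-\tau)^*\cC^*\cC Z(s,\tau)z\,ds .
\end{equation}
Let $(u_z,v_z)$ and $(u_w,v_w)$ be the optimal pairs which start from $z$ and from $w$ at time $\tau$. From \eqref{eq:opt} with $u=u_w$ we get
\[
\la P(\tau)z,w\ra=\int_\tau^T\left[\la v_z,v_w\ra+\la u_z,u_w\ra\right]dt .
\]
So $P(\tau)$ is selfadjoint.

Suppose that a bounded control $u$, supported in $[\tau-h,\tau]$, steers $0$ to $\xi$ at time $\tau$. Then $\Lambda u(s)=\cC S(s-\tau)\xi$ for $s\ge\tau$, and so
\begin{equation}\label{eq:key}
\la P(\tau)z,\xi\ra=\int_{\tau-h}^\tau\la g_{\tau,z},u\ra\,dt .
\end{equation}
Constant controls give $\cB_h^*P(\tau)z=h^{-1}\int_{\tau-h}^\tau g_{\tau,z}\,dt$. By Lemma~\ref{lem:cont}, the first property in Definition~\ref{def:ric} holds, with $\cB^*P=-K$.

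Now let $z,w\in\Dom\cA$, $\tau<T$ and $P_h=P(\tau+h)$. Write $Z(\tau+h,\tau)z=S(h)z+\xi_z$, and define $\xi_w$ in the same way. Formulas \eqref{eq:P} and \eqref{eq:evol} give
\[
\la P(\tau)z,w\ra=h\la\cC z,\cC w\ra+\la P_hS(h)z,S(h)w\ra+\la P_h\xi_z,S(h)w\ra+o(h).
\]
To compute the third term, we use \eqref{eq:opt} for the initial state $w$, with $u=1_{[\tau,\tau+h]}u_z$. On $[\tau,\tau+h]$ we have $\Lambda u=O(h^{1/4})$. Hence
\[
\la P_h(S(h)w+\xi_w),\xi_z\ra=-h\la K(\tau)z,K(\tau)w\ra+o(h).
\]
By \eqref{eq:key} and \eqref{eq:Z}, $\la P_h\xi_w,\xi_z\ra=O(h\|\xi_w\|)=o(h)$. Finally,
\[
\la P_hS(h)z,S(h)w\ra=\la P_hz,w\ra+h\la P(\tau)\cA z,w\ra+h\la P(\tau)z,\cA w\ra+o(h).
\]
So \eqref{eq:ric} holds with the right derivative. A continuous function with a continuous right derivative is of class $C^1$. This proves (iv).

\subsection{Uniqueness and the closed loop}

Here we use only Assumption~\ref{ass}. Let $K(t)\in\mathcal L(X,U)$ be any uniformly bounded, strongly measurable family, and consider
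\begin{equation}\label{eq:loop}
u(t)=K(t)\left[S(t-\tau)z+(L_\tau u)(t)\right].
\end{equation}
By Theorem~\ref{thm:L}, the right side is a contraction in both $L^2$ and $L^\infty$ on intervals of a fixed small length. Proceeding interval by interval, we see that \eqref{eq:loop} has exactly one solution in $L^2(\tau,T;U)$, and that this solution is bounded. This proves (iii)$\Rightarrow$(ii).

Let $P$ be any solution of \eqref{eq:ric} with bounded gain. If $w$ is a classical solution of $w'=\cA w+f$, $w(\tau)=z$, then integration of $\frac d{dt}\la Pw,w\ra$ gives
\[
-\la P(\tau)z,z\ra=\int_\tau^T\left[\|\cB^*Pw\|^2-\|\cC w\|^2+2\la Pw,f\ra\right]dt .
\]
By density, this identity holds for the mild solutions with $z\in X$ and $f\in L^2(\tau,T;X)$. We take $f=\cB_hu$ with $u$ bounded. Then $w(t)=S(t-\tau)z+h^{-1}\int_0^hS(s)(L_\tau u)(t)\,ds$, which converges uniformly to the solution $z(t)$ in \eqref{eq:mild}. Dominated convergence yields
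\[
J_\tau(u)=\la P(\tau)z,z\ra+\int_\tau^T\|u(t)+\cB^*P(t)z(t)\|^2dt .
\]
Bounded controls are dense in $L^2(\tau,T;U)$. So the solution of \eqref{eq:loop} with $K=-\cB^*P$ is the optimal control, and \eqref{eq:feed} holds. This proves (iv)$\Rightarrow$(iii). It also proves uniqueness, because \eqref{eq:feed} determines the selfadjoint operator $P(\tau)$.

\section{The necessity of the condition on the damping}\label{sec:nec}

We prove (ii)$\Rightarrow$(i). Suppose that (i) fails at $x_0\in\overline\Gamma_c$. At $x_0$, the Hessian of $b$ is nonnegative and has zero trace, so it vanishes. The cubic term of the Taylor expansion vanishes too, because $b\ge0$ in a full neighborhood of $x_0$. Hence $b(x)\lesssim|x-x_0|^4$.

Near $x_0$ we use normal coordinates $(y,s)$, where $y\in\Gamma$ and $s$ is the distance from $\Gamma$. In these coordinates $\Delta-\partial_s^2$ is the sum of a first order operator and of a second order operator in $y$.

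Let $\om$ be large and put $\varepsilon=\om^{-9/20}$. Since $\Gamma_c$ is Lipschitz, there is $e\in C_c^\infty(\Gamma_c)$, supported within distance $C\varepsilon$ of $x_0$, with $\|e\|=1$ and $\|e\|_{H^k}\lesssim\varepsilon^{-k}$ for $k\le2$. (If $n=1$, we take the indicator function of $x_0$.) Fix a nonzero $\phi\in C_c^\infty(0,1)$. For $0\le t\le\varepsilon$ we put
\[
p_\pm=\om^{-1/2}\phi(\om(t\mp s))e(y),\qquad\varrho_\pm=p_\pm''-\Delta p_\pm-\dv(b\nabla p_\pm').
\]
On the supports we have $b\lesssim\varepsilon^4$ and $|\nabla b|\lesssim\varepsilon^2$. Also $\|p_\pm(t)\|\lesssim\om^{-1}$. Therefore
\begin{equation}\label{eq:err}
\|\varrho_\pm(t)\|\lesssim1+\om^{-1}\varepsilon^{-2}+\om^2\varepsilon^4+\om\varepsilon^2\lesssim\om^{1/5}.
\end{equation}
The function $p_+$ vanishes near $t=0$. The function $p_-$ vanishes for $t\ge1/\om$, and we extend it by zero.

Let $z_\om=-(p_-(0),p_-'(0))$ and $k(t)=\cC S(t)z_\om$. We have $\|z_\om\|\lesssim1$. The difference $p=p_+-p_-$ vanishes on $\Gamma$. So $(p,p')$ solves the uncontrolled state equation with initial state $z_\om$ and source $(0,\varrho_+-\varrho_-)$. By \eqref{eq:err}, $\|k(t)-p'(t)\|\lesssim\varepsilon\om^{1/5}=\om^{-1/4}$. Since $\|p'(t)\|\gtrsim1$ on $[1/\om,\varepsilon]$, we get
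\begin{equation}\label{eq:low}
\|k\|^2_{L^2(0,T;H)}\gtrsim\varepsilon .
\end{equation}

Next let $u_0=p_-'|_\Gamma=\om^{1/2}\phi'(\om t)e$, so that $\|u_0\|_{L^1(0,T;U)}\lesssim\om^{-1/2}$. The pair $(p_--D(p_-|_\Gamma),p_-')$ solves \eqref{eq:first} with control $u_0$, initial state $-z_\om$ and the additional source $(0,\varrho_-)$. Hence $p_-'=-k+\Lambda u_0+O(\om^{-4/5})$ in $H$, uniformly in $t$. It follows that
\begin{equation}\label{eq:close}
\|\Lambda u_0-k\|_{L^2(0,T;H)}\lesssim\om^{-1/2}=o(\varepsilon^{1/2}).
\end{equation}

We now regard $\Lambda$ as a bounded operator from $L^2(0,T;U)$ to $L^2(0,T;H)$. By \eqref{eq:opt}, the optimal pair which starts from $z_\om$ satisfies $v^+=(I+\Lambda\Lambda^*)^{-1}k$. Using \eqref{eq:opt}, \eqref{eq:low} and \eqref{eq:close}, we obtain
\[
-\la u^+,u_0\ra=\la v^+,\Lambda u_0\ra\ge\frac{\|k\|^2}{1+\|\Lambda\|^2}-\|k\|\,\|\Lambda u_0-k\|\gtrsim\varepsilon .
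\]
So $\|u^+\|_{L^\infty(0,T;U)}\gtrsim\varepsilon\om^{1/2}=\om^{1/20}$, while $z_\om$ stays bounded. If (ii) were true, the closed graph theorem would make $z\mapsto u^+$ bounded from $X$ to $L^\infty(0,T;U)$. Hence (ii) fails, and Theorem~\ref{thm:main} is proved.\qed

\begin{Remark}\label{rem:sing}
Condition (i) does not imply a singular estimate $\|S(t)\cB\|\lesssim t^{-\alpha}$ with $\alpha<1$. Let $n\ge2$ and $b=x_1^2$, and suppose that $\Gamma_c$ coincides with $\{x_n=0\}$ near the origin. We repeat the construction with $e$ of width $\om^{-3/4}$, centered at the origin, and with $\varepsilon=c\,\om^{-1/2}$. Now $\|\varrho_\pm\|\lesssim\om^{1/2}$. For small $c$, the two comparisons above give $\|\Lambda u_0(\varepsilon)\|\gtrsim1$. A singular estimate would give $\|\Lambda u_0(\varepsilon)\|\lesssim\om^{(\alpha-1)/2}\to0$.
\end{Remark}

\section{Earlier results and closing remarks}\label{sec:comp}

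For constant damping, the regulator problem was studied in \cite{B} with controls of class $H^1$ in time. Square integrable controls were treated in \cite{T94,LPT} and in \cite{P}. Our unknown $\Delta q$ is the combination $v'-\Delta v$ which \cite{P} integrates in order to obtain an equation with memory. Keeping it in the state makes the state space independent of time. The paper \cite{P} allows this combination to lie in $(\Dom A)'$, which means $q\in H$. Our argument covers these data too.

\begin{Corollary}\label{cor:const}
Let $b\equiv1$. Properties (ii)--(iv) and the final assertions of Theorem~\ref{thm:main} hold also on the state space $H\times H$.
\end{Corollary}

\begin{proof}
In the variables $q$ and $\psi=q+v$, the free system is $q'=\psi-q$, $\psi'=A\psi+\psi-q$. So $S(t)$ extends to a holomorphic semigroup on $H\times H$. The resolvent equation reduces to the inversion of $\lambda^2/(1+\lambda)-A$, which is possible for $\re\lambda\ge0$. Hence the semigroup is bounded and $\|R(1+i\om)\|\lesssim(1+|\om|)^{-1}$. By \eqref{eq:G}, the integral which defines $\Psi z$ converges absolutely, so Theorem~\ref{thm:G} holds on $H\times H$. Theorem~\ref{thm:L} holds there because $X\subset H\times H$. Sect.~\ref{sec:ric} uses no other property of the system.
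\end{proof}

The state $(\hat v_\tau,\xi_\tau,\hat y_\tau)$ of \cite{P} affects the future only through
\[
v=\hat v_\tau,\qquad Aq=\hat v_\tau+\hat y_\tau-\int_0^\tau e^{-s}\xi_\tau(\tau-s)\,ds .
\]
So the value function and the feedback of \cite{P} are obtained from Corollary~\ref{cor:const} by this substitution. Uniqueness for the Riccati equation is not considered in \cite{P}.

Several general theories give a bounded gain. The parabolic theory \cite{LT}, and its extension to inputs with memory \cite{AB25}, assume a holomorphic semigroup. For coupled systems this is replaced by a singular estimate \cite{AL}, or by a singular estimate for one component together with additional trace regularity for the other (see \cite{AB23}, where uniqueness is proved). For hyperbolic systems a bounded gain is obtained when the observation is smoothing \cite{DLT}, and it can be lost when the smoothing is weak \cite{T96}. These are sufficient conditions, stated in terms of the operators. Theorem~\ref{thm:main} gives a necessary and sufficient condition on the coefficient, within Assumption~\ref{ass}. Its observation is not smoothing, and by Remark~\ref{rem:sing} it includes systems with no singular estimate. We do not know of an earlier criterion of this kind.

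Several tools are borrowed. Sect.~\ref{sec:ric} follows the variational scheme and the completion of squares in \cite{LT}, and the extension of $\cB^*$ is the Lebesgue extension of \cite{W}. The Rellich multiplier is used as in \cite{LLT}. Inequality \eqref{eq:gl} and the unknown $q+bv$ are familiar in the stabilization of Kelvin--Voigt systems \cite{LR}. The idea of deducing a resolvent estimate from non-concentration near a hypersurface is taken from Burq and Zuily \cite{BZ}, who treat viscous damping on closed manifolds. What is specific to the present problem is the localized trace estimate \eqref{eq:M2} and its use in Theorem~\ref{thm:G}.

\subsection{Cases not covered}

Assumption~\ref{ass} excludes coefficients which are not smooth near $\Gamma_c$. It also excludes those which vanish there exactly to first order, since they have no smooth nonnegative extension. We have not considered terminal costs or an infinite horizon. When (i) fails, Theorem~\ref{thm:main} says nothing about weaker forms of the Riccati equation in which the gain is unbounded.

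\appendix
\section{The postponed proof of Lemma~\ref{lem:half}}

We extend $\Theta$ and $Q$ to $\R^n$ as even functions of $s$. For $\phi\in H^2(\R^n)$ we put
\[
\cH=-\Delta-\om^2,\qquad\cP=\cH+Q,\qquad\nn\phi=\|\Theta\phi\|+\|\Theta^{-1}\cH\phi\| .
\]
The $L^2$ norm of a trace on $\{s=0\}$ is denoted by $|\cdot|_0$, and $\partial=\nabla\ell\cdot\nabla$. We shall often use $\|\phi\|\le r\nn\phi$ and $\om^{1/2}r=\om^{-1/4}$. From \eqref{eq:hyp} we also have
\begin{equation}\label{eq:temp}
\Theta(x)\le\Theta(x')\left(1+C|x-x'|/r\right).
\end{equation}

\subsection{Four multiplier inequalities}

The imaginary part of $\la\cP\phi,\phi\ra$ and the bound $|Q|\lesssim\Theta^2$ give
\begin{equation}\label{eq:A1}
\nn\phi\lesssim\|\Theta^{-1}\cP\phi\|\le r\|\cP\phi\| .
\end{equation}
The same holds for $\cP^*$. So both operators are isomorphisms from $H^2(\R^n)$ onto $L^2(\R^n)$.

The real part of $\la\cH\phi,\Theta^2\phi\ra$, together with $\Theta\lesssim\om$ and $|\nabla\Theta|\lesssim\om\Theta$, gives
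\begin{equation}\label{eq:A2}
\|\Theta\nabla\phi\|^2\lesssim\om^2\|\Theta\phi\|\,\nn\phi .
\end{equation}

Let $\phi_o$ be the odd part of $\phi$ with respect to $s$. Then $|\partial_s\phi|_0^2=2\re\int_{s>0}\cH\phi_o\,\overline{\partial_s\phi_o}$. Since $\Theta$ is even, any decomposition $\cH\phi=Y_1+Y_2$ gives
\begin{equation}\label{eq:A3}
|\partial_s\phi|_0^2\lesssim\|\Theta^{-1}Y_1\|\,\|\Theta\partial_s\phi\|+\|Y_2\|\,\|\partial_s\phi\| .
\end{equation}
In particular, by \eqref{eq:A2},
\begin{equation}\label{eq:A3b}
|\partial_s\phi|_0\lesssim\om^{1/2}\|\Theta\phi\|^{1/4}\nn\phi^{3/4}.
\end{equation}

Finally, let $m(\ell)=r\,m_0(\ell/r)$, where $0\le m_0'\in C_c^\infty(\R)$ and $m_0'=1$ on $[-1,1]$. Integration by parts gives
\[
2\int m'|\partial\phi|^2=\re\la\cH\phi,2m\,\partial\phi+m'\phi\ra+\frac12\int m'''|\phi|^2 .
\]
Hence
\begin{equation}\label{eq:A4}
\|\partial\phi\|^2_{\{|\ell|\le r\}}\lesssim r\nn\phi\,\|\Theta\partial\phi\|+\nn\phi^2 .
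\end{equation}
This inequality uses no relation between $\ell$ and $\Theta$. So it holds on every slab of width $2r$, for the derivative normal to the slab.

The odd extension of $\psi$ belongs to $H^2(\R^n)$, and \eqref{eq:A1} gives $\nn\psi\lesssim r\|F\|$. This and \eqref{eq:A3b} prove \eqref{eq:M1} and \eqref{eq:M2} for $\delta\ge1$. From now on $\delta<1$.

\subsection{The interior estimate}

For $0<\epsilon\le1$ let $\cM=(1+\epsilon r\partial)^{-1}$, that is,
\[
\cM\phi(x)=\int_0^\infty e^{-t}\phi(x-t\epsilon r\nabla\ell)\,dt .
\]
This operator commutes with $\cH$. By \eqref{eq:temp} it is uniformly bounded in the $L^2$ spaces with weights $\Theta^{\pm1}$. So $\nn{\cM\phi}\lesssim\nn\phi$. We apply \eqref{eq:A4} to $\cM\phi$ and use $\epsilon r\partial\cM\phi=\phi-\cM\phi$. We find
\begin{equation}\label{eq:A5}
\|\phi-\cM\phi\|^2_{\{|\ell-c|\le r\}}\lesssim\epsilon r^2\nn\phi^2\qquad\forall c\in\R .
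\end{equation}
The Cauchy--Schwarz inequality on each line parallel to $\nabla\ell$ gives $\|\cM\phi\|^2_{\{|\ell|\le\delta r\}}\le(\delta/\epsilon)\|\phi\|^2$. We choose $\epsilon=\delta^{1/2}$ and take for $\phi$ the odd extension of $\psi$. This proves \eqref{eq:M1}.

\subsection{The boundary estimate}

We extend $F$ by zero to $\R^n$. Since $\cP$ commutes with the reflection in $s$, we have $\partial_s\psi=2\partial_s\cP^{-1}F$ on $\{s=0\}$. Let $N\ge1$, $\epsilon=N^{-3}$ and $F_0=1_{\{|\ell|\le Nr\}}F$. We write
\[
F=F_1+F_2+F_3,\qquad F_1=F-F_0,\quad F_2=(1-\cM^*)F_0,\quad F_3=\cM^*F_0,
\]
and we put $\psi_j=\cP^{-1}F_j$. By \eqref{eq:A1}, $\nn{\psi_j}\lesssim r\|F\|$.

\paragraph{The terms $\psi_1$ and $\psi_2$.}
On $\supp F_1$ we have $\Theta\gtrsim N/r$. So \eqref{eq:A1} gives $\|\Theta\psi_1\|\lesssim N^{-1}r\|F\|$.

For $g\in L^2(\R^n)$ let $\phi=(\cP^*)^{-1}\Theta g$, so that $\nn\phi\lesssim\|g\|$. We cover $\supp F_0$ by $O(N)$ slabs and use \eqref{eq:A5}:
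\[
|\la\Theta\psi_2,g\ra|=|\la F_0,\phi-\cM\phi\ra|\lesssim(N\epsilon)^{1/2}r\|F\|\,\|g\| .
\]
So $\|\Theta\psi_2\|\lesssim N^{-1}r\|F\|$ as well. By \eqref{eq:A3b},
\begin{equation}\label{eq:B1}
|\partial_s\psi_1|_0+|\partial_s\psi_2|_0\lesssim N^{-1/4}\om^{-1/4}\|F\| .
\end{equation}

\paragraph{The regularity of $\psi_3$.}
The formula for $\cM$ gives $\|r\partial F_3\|\le2N^3\|F\|$ and $\|\ell F_3\|\lesssim Nr\|F\|$. We have $\cP(r\partial\psi_3)=r\partial F_3-r(\partial Q)\psi_3$, where $|r\partial Q|\lesssim\Theta^2$. So $\partial\psi_3\in H^2(\R^n)$. With $M=N^3r\|F\|$, inequality \eqref{eq:A1} gives
\begin{equation}\label{eq:B2}
\nn{\psi_3}+\nn{r\partial\psi_3}\lesssim M,\qquad\|\psi_3\|\lesssim rM,\qquad\|\partial\psi_3\|\lesssim M .
\end{equation}

\paragraph{The trace where $|\ell|\ge r/\delta$.}
Let $\theta=\tanh(\delta\ell/r)$. The function
\[
\cP(\theta\psi_3)=\theta F_3-2\,\partial\theta\,\partial\psi_3-(\partial^2\theta)\psi_3
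\]
has norm $O(\delta M/r)$. So $\nn{\theta\psi_3}\lesssim\delta M$, and \eqref{eq:A3b} gives $|\partial_s(\theta\psi_3)|_0\lesssim\delta\om^{1/2}M$. Moreover $|\partial_s\theta|\le\delta/r$, and $|\psi_3|_0^2\le2\|\psi_3\|\,\|\partial_s\psi_3\|\lesssim\om r^2M^2$ by \eqref{eq:A2}. Therefore
\begin{equation}\label{eq:B3}
\|\partial_s\psi_3\|_{\{s=0,\ |\ell|\ge r/\delta\}}\lesssim\delta\,\om^{1/2}M .
\end{equation}

\paragraph{The trace where $|\ell|\le\delta r$.}
Let $W=\{|\ell|<2\delta r,\ |s|<2r\}$. On a line parallel to $\nabla\ell$, let $I$ be the segment where $|\ell|<2r$. The one-dimensional Sobolev inequality gives
\[
\int_{I\cap W}|\partial_s\psi_3|^2\lesssim\delta\int_I\left(|\partial_s\psi_3|^2+|\partial_s(r\partial\psi_3)|^2\right).
\]
If $I$ meets $W$, then $I\subset\{|s|<6r\}$. By \eqref{eq:temp}, the values of $\Theta$ on $I$ are comparable. Inequality \eqref{eq:A4} in the direction $s$, together with \eqref{eq:A2}, gives $\|\partial_s\phi\|^2_{\{|s|<6r\}}\lesssim r\om\nn\phi^2$. We integrate over the lines and use \eqref{eq:A2} and \eqref{eq:B2}. The result is
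\begin{equation}\label{eq:B4}
\|\partial_s\psi_3\|_W\lesssim(\delta r\om)^{1/2}M,\qquad\|\Theta\partial_s\psi_3\|_W\lesssim\delta^{1/2}\om M .
\end{equation}
Let $\kappa=\kappa_0(\ell/(\delta r))\,\kappa_0(s/r)$, where $\kappa_0\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. We apply \eqref{eq:A3} to $\phi=\kappa\psi_3$, with
\[
Y_1=\kappa\cH\psi_3,\qquad Y_2=-2\nabla\kappa\cdot\nabla\psi_3-(\Delta\kappa)\psi_3 .
\]
Note that $\nabla\kappa\cdot\nabla\psi_3$ contains only the derivatives $\partial\psi_3$ and $\partial_s\psi_3$. The assumption $\delta\ge\om^{-1/20}$ means that $\delta^{-2}\le(\delta r\om)^{1/2}$. From \eqref{eq:B2} and \eqref{eq:B4} we obtain $\|\Theta^{-1}Y_1\|\lesssim M$ and
\begin{align*}
\|\Theta\partial_s\phi\|&\lesssim\left[\delta^{1/2}\om+(\delta r)^{-1}\right]M\lesssim\delta^{1/2}\om M,\\
r\|Y_2\|+\|\partial_s\phi\|&\lesssim\left[(\delta r\om)^{1/2}+\delta^{-2}\right]M\lesssim(\delta r\om)^{1/2}M .
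\end{align*}
Hence
\begin{equation}\label{eq:B5}
\|\partial_s\psi_3\|_{\{s=0,\ |\ell|\le\delta r\}}\le|\partial_s\phi|_0\lesssim\delta^{1/4}\om^{1/2}M .
\end{equation}

By \eqref{eq:B1}, \eqref{eq:B3} and \eqref{eq:B5}, the left side of \eqref{eq:M2} is at most $C(N^{-1/4}+N^3\delta^{1/4})\om^{-1/4}\|F\|$. The choice $N=\delta^{-1/13}$ proves \eqref{eq:M2}.\qed

\begin{thebibliography}{99}

\bibitem{AB23} P. Acquistapace and F. Bucci. Uniqueness for Riccati equations with application to the optimal boundary control of composite systems of evolutionary partial differential equations. \emph{Ann. Mat. Pura Appl.} 202 (2023), 1611--1642.

\bibitem{AB25} P. Acquistapace and F. Bucci. Linear quadratic control of parabolic-like evolutions with memory of the inputs. arXiv:2503.14046.

\bibitem{AL} G. Avalos and I. Lasiecka. Differential Riccati equation for the active control of a problem in structural acoustics. \emph{J. Optim. Theory Appl.} 91 (1996), 695--728.

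\bibitem{B} F. Bucci. A Dirichlet boundary control problem for the strongly damped wave equation. \emph{SIAM J. Control Optim.} 30 (1992), 1092--1100.

\bibitem{BZ} N. Burq and C. Zuily. Concentration of Laplace eigenfunctions and stabilization of weakly damped wave equation. \emph{Comm. Math. Phys.} 345 (2016), 1055--1076.

\bibitem{DLT} G. Da Prato, I. Lasiecka and R. Triggiani. A direct study of the Riccati equation arising in hyperbolic boundary control problems. \emph{J. Differential Equations} 64 (1986), 26--47.

\bibitem{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani. Nonhomogeneous boundary value problems for second order hyperbolic operators. \emph{J. Math. Pures Appl.} 65 (1986), 149--192.

\bibitem{LPT} I. Lasiecka, L. Pandolfi and R. Triggiani. A singular control approach to highly damped second-order abstract equations and applications. \emph{Appl. Math. Optim.} 36 (1997), 67--107.

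\bibitem{LT} I. Lasiecka and R. Triggiani. \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories}, Vols. I and II. Cambridge University Press, 2000.

\bibitem{LM} J.-L. Lions and E. Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I. Springer, 1972.

\bibitem{LR} K. Liu and B. Rao. Exponential stability for the wave equations with local Kelvin--Voigt damping. \emph{Z. Angew. Math. Phys.} 57 (2006), 419--432.

\bibitem{P} L. Pandolfi. The regulator problem for the wave equation with high internal damping controlled on the boundary: a new look via systems with memory. arXiv:2505.12401.

\bibitem{T94} R. Triggiani. Optimal boundary control and new Riccati equations for highly damped second-order equations. \emph{Differential Integral Equations} 7 (1994), 1109--1144.

\bibitem{T96} R. Triggiani. An abstract setting for differential Riccati equations in optimal control problems for hyperbolic/Petrowski-type P.D.E.'s with boundary control and slightly smoothing observation. \emph{Abstr. Appl. Anal.} 1 (1996), 435--484.

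\bibitem{W} G. Weiss. Admissible observation operators for linear semigroups. \emph{Israel J. Math.} 65 (1989), 17--43.

\end{thebibliography}
\end{document}
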